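# An Inexact-Feasible Interior Point Method Below $n^{\omega+1/2}$ for Semidefinite Optimization with Low-Rank Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many semidefinite optimization problems over $n\times n$ matrices, the ranks of the constraint matrices add up to $O(n)$. Interior point methods solve such problems to high precision in $\widetilde O(n^{\omega+1/2})$ arithmetic operations, because each of their $\sqrt n$ iterations factors dense matrices. We give a randomized classical method that needs $\widetilde O(n^{\omega+1/4}+n^{\omega(1/2)+1/2})$ operations per digit, where $\omega(1/2)<2.043$ is a rectangular matrix multiplication exponent. This is a polynomial improvement for every $\omega>2$. With the recent bound $\omega\le 9/4$, it lowers the exponent from $2.75$ to $2.543$. The output is exactly primal and dual feasible, and the running time does not involve the condition number of the Newton systems. The method follows a new weighted central path on which the Newton matrix is itself a variable and moves slowly.

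## 1 Introduction

We consider the primal-dual pair of semidefinite optimization (SDO) problems

$$\min_X\{C\bullet X:\ A^{(i)}\bullet X=b_i\ \ \forall i\in[m],\ X\succeq0\},\tag{1}$$

$$\max_{y,S}\Big\{b^\top y:\ \sum_{i=1}^m y_iA^{(i)}+S=C,\ S\succeq0\Big\}.\tag{2}$$

All matrices are symmetric of order $n\ge2$, and $C$ may be dense. The $A^{(i)}$ are linearly independent and are given as sums of rank-one terms,

$$A^{(i)}=\sum_{j\in J_i}\gamma_jv_jv_j^\top ,\qquad d:=\max\Big\{n,\ \sum_i|J_i|\Big\},$$

with disjoint index sets $J_i$ and arbitrary $\gamma_j\in\mathbb R$, $v_j\in\mathbb R^n$. A feasible solution is *$\epsilon$-optimal* if $X\bullet S/n\le\epsilon$.

The case $d=O(n)$ contains every problem with $O(n)$ rank-one constraints, and every problem whose constraints have $O(n)$ nonzero entries in total. Examples are the Lovász theta function of a sparse graph and the relaxation of quadratic unconstrained binary optimization (QUBO), whose constraints are $\operatorname{diag}(X)=e$.

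### 1.1 Literature Review

Augustino, Nannicini, Terlaky and Zuluaga [1] ask whether an interior point method (IPM) can be accelerated by estimating its search directions instead of computing them. They obtain the estimates from quantum linear system algorithms and tomography, and they also give a classical inexact-feasible IPM (IF-IPM). Their running times are polynomial in the condition number $\kappa$ of the Newton systems, which they identify as the main obstacle to a speedup. For the QUBO relaxation, their classical benchmark is $\widetilde O(n^{\omega+1/2})$.

That benchmark holds whenever $d=O(n)$. The Newton matrix is then obtained from a Hadamard product [5, 6], so an iteration costs $\widetilde O(d^\omega)$. Later techniques help in other regimes:

- Jiang et al. [7] maintain the slack matrix by low-rank updates and solve general problems in time $\widetilde O(\sqrt n(mn^2+m^\omega+n^\omega))$.
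- The inverse of the Newton matrix is maintained in [8] and, for sum-of-squares problems, in [9]. A rank-one change of the slack changes the Newton matrix by rank $\Theta(n)$, so this gives no gain when $m=O(n)$.
- For dense problems with $m=\Theta(n)$, the preprint [10] uses approximate Hessians and estimated gradients to reach an amortized cost of $n^{11/4+o(1)}$ per iteration.

The underlying difficulty is described in [7, Section 1.2.4]. One short step for the logarithmic barrier can change the Newton matrix by $\sqrt n$ in relative Frobenius norm. For a matrix of order $n$, this is a complete change.

First-order methods for the QUBO relaxation, classical [12] and quantum [13], are polynomial in $1/\epsilon$. The preprint [2] announces matrix multiplication time for that particular relaxation by iterative refinement. We have not verified its analysis and do not use it. If it holds as announced, it is faster than our method on that problem, but it does not address general low-rank or sparse constraints.

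Our barrier descends from the volumetric barrier [14, 15] and the Lee–Sidford barrier [16], which Song and Zhang [11] recently extended to SDO. Those works use weights to reduce the number of iterations. We use them to slow down the Newton matrix, a property close to the strong self-concordance of [17]. The convexity argument in Lemma 3 is familiar from operator scaling [18]. Lemma 5 is a matrix-free version of the lazy updates of [7, 19], with a schedule of the kind used in [20]. Our gradient estimate is Hutchinson's estimator with a control variate, as in [21].

### 1.2 Contributions of this paper

Let $\omega(a)$ be the exponent of multiplying a $d\times d$ matrix by a $d\times d^a$ matrix, so that $\omega=\omega(1)$. We count arithmetic operations on real numbers, including square roots and draws of standard Gaussians.

**Theorem 1.** *Suppose we are given $y_0$ with slack $S_0\succ0$, and a number $\Lambda\ge2$ such that, for some primal feasible $X_0$, all eigenvalues of $X_0S_0$ lie in $[1/\Lambda,\Lambda]$. The matrix $X_0$ need not be known. Let $\epsilon\in(0,1)$ and $L=\log(d\Lambda/\epsilon)$. A randomized algorithm returns, with probability at least $1-d^{-10}$, a strictly feasible $\epsilon$-optimal solution of (1)–(2) using*

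$$\widetilde O\Big(d^{\omega}+\sqrt n\,\big(d^{\,\omega-1/4}+d^{\,\omega(1/2)}\big)L\Big)$$

*operations. Here $\widetilde O$ hides factors $d^{o(1)}\operatorname{polylog}(L)$.*

It is known that $\omega<2.372$ and $\omega(1/2)<2.043$ [3], and a recent preprint proves $\omega\le9/4$ [4]. With the latter bound, the amortized cost of an iteration is $\widetilde O(d^{2.043})$, close to the cost of writing down the Newton matrix.

The main idea is to introduce a matrix variable $G$ and a function of $(S,G)$ whose stationarity condition says that $G$ is the Newton matrix. We prove that this function is well conditioned in a norm that charges about $d^{-1/4}$ per unit of relative Frobenius change in $G$. A short step therefore moves $G$ by at most $d^{1/4}$ instead of $\sqrt n$, and the number of iterations remains $\widetilde O(\sqrt nL)$. The terms added to the logarithmic barrier are small, so relative accuracy $d^{-1/4}$ is enough to evaluate them. Every remaining task then reduces to products with about $\sqrt d$ vectors, with a full factorization only once in about $d^{1/4}$ iterations.

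Section 2 collects notation and known tools. Section 3 defines the path, and Section 4 proves the estimates on which the analysis rests. Section 5 presents the algorithm, Section 6 bounds its running time, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\odot$ for the Hadamard product, and $\operatorname{sym}(M)=(M+M^\top)/2$. The notation $P'=(1\pm a)P$ means $(1-a)P\preceq P'\preceq(1+a)P$. We fix

$$p=\lceil C_0\log(dL)\rceil,\qquad \tau=p^{-3}d^{-1/2},$$

where $C_0$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$, so a spare factor of $p$ absorbs them.

Define

$$\mathcal A(P)_i=\operatorname{tr}(A^{(i)}P),\qquad \mathcal H(P,P')_{ij}=\operatorname{tr}(A^{(i)}PA^{(j)}P'),\qquad \mathcal N(Q,P)=\sum_{i,j}Q_{ij}A^{(i)}PA^{(j)}.$$

The bilinear maps $\mathcal H$ and $\mathcal N$ send positive semidefinite pairs to positive semidefinite matrices. On such pairs they are therefore monotone in each argument.

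Let $V$ have columns $v_j$, and let $\Gamma_{ji}=\gamma_j$ if $j\in J_i$ and $0$ otherwise. Then $\Gamma$ has at most $d$ nonzero entries, $\mathcal A(P)=\Gamma^\top\operatorname{diag}(V^\top PV)$, and

$$\mathcal H(P,P')=\Gamma^\top\big[(V^\top PV)\odot(V^\top P'V)\big]\Gamma,\qquad \mathcal N(Q,P)=V\big[(\Gamma Q\Gamma^\top)\odot(V^\top PV)\big]V^\top.\tag{3}$$

### 2.1 Useful results from the literature

The function $\omega(a)$ is convex, and the exponent of a product does not change when its three dimensions are permuted [22]. Inverses and Cholesky factors cost $\widetilde O(d^\omega)$.

On positive definite matrices, $\operatorname{dist}(P,P')=\|\log(P^{-1/2}P'P^{-1/2})\|_F$ is the distance of the Riemannian metric $\|P^{-1/2}\dot PP^{-1/2}\|_F$ [23, Chapter 6]. For $P,Q\succeq0$, the Lieb–Thirring inequality [24] states that $\operatorname{tr}[(PQ)^p]\le\operatorname{tr}(P^pQ^p)$.

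**Fact 1** (Gaussian hypercontractivity [25, Chapter 5]). *Let $T_{kl}$ be vectors in a Euclidean space and let $\xi$ be standard Gaussian. Except with probability $e^{-p}$, the average of $s$ independent copies of $\sum_{k,l}\xi_k\xi_lT_{kl}$ is within $O(p)\big(\sum_{k,l}\|T_{kl}\|^2/s\big)^{1/2}$ of its mean.*

**Fact 2** (Subspace iteration [26, Theorems 9.1 and 9.2, with a Gaussian start]). *Let $\Delta$ be symmetric of order at most $d$. Using $O(p^3)$ products of $\Delta$ with blocks of $r$ vectors and one orthonormalization, one obtains an orthogonal projector $\Pi$ of rank at most $r$ such that, except with probability $e^{-p}$,*

$$\|(I-\Pi)\Delta\|\le(1+O(p^{-2}))\,\sigma_{r+1}(\Delta).$$

## 3 A Weighted Central Path

A *point* is a pair $z=(S,G)$ of positive definite matrices of orders $n$ and $m$. To a point we attach

$$\begin{aligned}N&=\tau\,\mathcal N(G^{-1},S^{-1}), & W&=S^{-1}+(S^{-1}N)^{p-1}S^{-1},\\ H&=\mathcal H(W,S^{-1}), & X&=S^{-1}+2S^{-1}NS^{-1}+(S^{-1}N)^{p}S^{-1}.\end{aligned}\tag{4}$$

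Our central path equations, with parameter $\eta>0$, are

$$S=C-\sum_iy_iA^{(i)},\qquad \mathcal A(X)=\eta b,\qquad H=G.$$

They come from the function

$$f(S,G)=-\log\det S+\tau\log\det G+\psi(S^{-1}N),\qquad\psi(Y)=\operatorname{tr}Y+\tfrac1p\operatorname{tr}Y^p .$$

We call $\theta(z)=\|G^{-1/2}HG^{-1/2}-I\|$ the *imbalance* of $z$, and say that $z$ is *balanced* if $\theta(z)\le p^{-2}$.

### 3.1 Normalization and local norms

For invertible $T$ and $U$, replace $A^{(k)}$ by $\sum_iU_{ki}TA^{(i)}T^\top$, $S$ by $TST^\top$, and $G$ by $UGU^\top$. Then $N$ transforms like $S$, both $W$ and $X$ transform like $S^{-1}$, $H$ transforms like $G$, and $f$ changes by a constant. We may therefore *normalize* at any point, so that $S=I$ and $G=I$.

After normalizing, we call the constraint matrices $B_1,\dots,B_m$ and put

$$\mathbf B=\sqrt\tau\,[B_1\ \cdots\ B_m],\qquad\Phi(P)=\tau\sum_kB_kPB_k,\qquad Y=\Phi(I)=\mathbf B\mathbf B^\top,\qquad Z=Y^{p-1}.$$

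The map $\Phi$ is positive and self-adjoint, and (4) becomes

$$N=Y,\qquad W=I+Z,\qquad X=I+2Y+Y^p,\qquad H_{kl}=\operatorname{tr}(B_kWB_l).$$

For symmetric $E$ let $\|E\|_W=\|W^{1/2}E\|_F$, and let $\|\cdot\|_*$ be the dual norm. In an eigenbasis of $W$, with eigenvalues $w_j\ge1$,

$$\|E\|_W^2=\sum_{j,k}\frac{w_j+w_k}2E_{jk}^2,\qquad\|R\|_*^2=\sum_{j,k}\frac2{w_j+w_k}R_{jk}^2 .$$

Consequently

$$\|E\|_F\le\|E\|_W=\|\operatorname{sym}(WE)\|_*,\qquad\|W^{-1/2}RW^{-1/2}\|_F\le\|R\|_*\le\|R\|_F.\tag{5}$$

A displacement $u=(E,D)$ of a normalized point has the *local norm*

$$\|u\|_z^2=\|E\|_W^2+\tau\|D\|_F^2 .$$

The derivative of $N$ in direction $u$ is $-\Phi(E)-\mathbf B(D\otimes I)\mathbf B^\top$. Hence

$$\nabla f[u]=-\operatorname{tr}\big((X+\Phi(Z))E\big)+\tau\operatorname{tr}\big((I-H)D\big).\tag{6}$$

The term $\Phi(Z)$ is expensive to estimate, so we omit it and work with the field

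$$\mathcal F(S,G)=\big(-X,\ \tau G^{-1}(G-H)G^{-1}\big).$$

Lemma 3 shows that the omission does not affect convergence.

## 4 Technical Results

**Lemma 1.** *At a normalized balanced point:*

*(a) $\operatorname{tr}(YW)\le2\tau m$, $\ \|Y\|\le2$, $\ W\preceq X\preceq5W$, and $\operatorname{tr}X\le3n$.*

*(b) $\|\Phi(Z)\|=O(p^{-6})$, $\ \|\Phi(W)\|\le3$, and $\sum_k\operatorname{tr}(B_kWB_kW)\le8m$.*

*(c) For symmetric $R$, $\|\mathcal A(R)\|\le2\|R\|_*$ and $\sqrt\tau\,\|\mathcal H(R,I)\|_F\le2\|R\|_*$. Moreover $\|\mathcal A(X)\|=O(\sqrt n)$.*

*Proof.* (a) We have $\operatorname{tr}Y+\operatorname{tr}Y^p=\operatorname{tr}(YW)=\tau\operatorname{tr}H\le2\tau m\le2^p$, which gives $\|Y\|\le2$. The comparison of $X$ with $W$ is a scalar inequality on $[0,2]$. Since $m\le\min\{d,n^2\}$, we get $\operatorname{tr}X\le n+4\tau m\le3n$.

(b) At most $4\tau m$ eigenvalues of $Y$ exceed $1/2$. If $u_j$ are the corresponding unit eigenvectors, then $Z\preceq2^{1-p}I+\sum_jw_ju_ju_j^\top$. The matrices $W^{1/2}B_k$ have Gram matrix $H\preceq2I$, so $\sum_k(u_j^\top W^{1/2}B_kv)^2\le2$ for every unit vector $v$. Therefore

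$$v^\top\Phi(Z)v\le2^{2-p}+8\tau^2m=O(p^{-6}),$$

and $\Phi(W)=Y+\Phi(Z)\preceq3I$. As $\operatorname{tr}Z\le\operatorname{tr}(YW)$,

$$\tau\sum_k\operatorname{tr}(B_kWB_kW)=\operatorname{tr}(YW)+\operatorname{tr}(Z\Phi(W))\le8\tau m.$$

(c) For a vector $h$ and a symmetric matrix $D$,

$$\Big\|\sum_kh_kB_k\Big\|_W^2=h^\top Hh,\qquad\|W^{1/2}\mathbf B(D\otimes I)\|_F^2=\tau\operatorname{tr}(DHD)\le2\tau\|D\|_F^2.\tag{7}$$

The first bound follows by duality. The second follows from

$$\tau\operatorname{tr}(D\,\mathcal H(R,I))=\operatorname{tr}\big(R\,\mathbf B(D\otimes I)\mathbf B^\top\big)\le2\sqrt\tau\,\|R\|_*\|D\|_F.$$

Finally, $X$ commutes with $W$, so $\|X\|_*^2\le5\operatorname{tr}X$. ∎

Part (b) is the reason for taking $\tau$ slightly below $d^{-1/2}$.

**Lemma 2.** *Let $Y\succeq0$, $W=I+Y^{p-1}$, and let $1\le q\le p$ be an integer. The derivative of $Y^q$ in a symmetric direction $E$ has $\|\cdot\|_*$-norm at most $2p\|E\|_W$. If $\widehat Y\succeq0$ and $\|\widehat Y-Y\|_W\le a\le p^{-2}$, then $\|\widehat Y^q-Y^q\|_*=O(pa)$.*

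*Proof.* Let $\lambda_j$ be the eigenvalues of $Y$. In its eigenbasis, entry $(j,k)$ of the derivative has absolute value at most

$$q\max(\lambda_j,\lambda_k)^{q-1}|E_{jk}|\le p(w_j+w_k)|E_{jk}|.$$

This is the first claim.

Now let $Y_t$ run over the segment from $Y$ to $\widehat Y$, and put $W_t=I+Y_t^{p-1}$. As long as $W_t=(1\pm\frac12)W$, the norms defined by $W_t$ and $W$ agree up to constants, and integration gives $\|Y_t^q-Y^q\|_*=O(pa)$. Taking $q=p-1$ and using (5), we get $W_t=(1\pm O(1/p))W$. By continuity the condition on $W_t$ never fails. ∎

The next lemma is the central estimate.

**Lemma 3.** *At a normalized balanced point:*

*(a) The derivative of $W$ in direction $u$ has $\|\cdot\|_*$-norm $O(p)\|u\|_z$.*

*(b) $\Omega(1/p)\,\|u\|_z^2\le\nabla^2f[u,u]\le O(p)\,\|u\|_z^2$.*

*(c) The Jacobian of $\mathcal F$ differs from $\nabla^2f$ by $O(p^{-2})$, as an operator from the local norm to its dual.*

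*Proof.* Let $u=(E,D)$ have $\|u\|_z=1$, and move along the curve $(e^{tE},e^{tD})$. Normalizing at time $t$ with $T=e^{-tE/2}$ and $U=e^{-tD/2}$ gives

$$\mathbf B(t)=e^{-tE/2}\,\mathbf B\,e^{-tK/2},\qquad K=D\otimes I+I\otimes E .$$

Put $Y(t)=\mathbf B(t)\mathbf B(t)^\top$ and $Z(t)=Y(t)^{p-1}$. Primes denote derivatives at $t=0$.

By Lemma 1, $\|W^{1/2}\mathbf B(I\otimes E)\|_F^2=\operatorname{tr}(E\Phi(W)E)\le3$. Together with (7) and $\|\mathbf B\|\le\sqrt2$, this shows that

$$\|W^{1/2}\mathbf BK\|_F,\quad\|W^{1/2}E\mathbf B\|_F,\quad\|W^{1/2}\mathbf B'\|_F\quad\text{are all }O(1).\tag{8}$$

Differentiation gives

$$Y'=-\operatorname{sym}(EY)-\mathbf BK\mathbf B^\top,$$
$$Y''=\tfrac12\operatorname{sym}(E^2Y)+\tfrac12EYE+2\operatorname{sym}(E\mathbf BK\mathbf B^\top)+\mathbf BK^2\mathbf B^\top .$$

Since $W$ commutes with $Y$ and $\|Y\|\le2$, (8) yields $\|Y'\|_W=O(1)$ and $|\operatorname{tr}(WY'')|=O(1)$. By Lemma 2, $\|Z'\|_*=O(p)$.

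(a) In the coordinates of time $0$, the matrix $W$ at time $t$ is $e^{-tE/2}(I+Z(t))e^{-tE/2}$. Its derivative is $Z'-\operatorname{sym}(WE)$, and (5) applies.

(b) The determinant terms of $f$ are linear along the curve. The second derivative of $f$ along the curve is therefore the quadratic form

$$\mathcal Q(u)=\operatorname{tr}(WY'')+\operatorname{tr}(Y'Z')=O(p)\|u\|_z^2 .$$

This form is positive semidefinite. Indeed, $\mathbf B(t)$ is an entire function of $t\in\mathbb C$, so each of its Schatten norms is subharmonic. An imaginary shift of $t$ multiplies $\mathbf B(t)$ by unitaries, so these norms depend only on $\operatorname{Re}t$ and are convex in it. Hence $\operatorname{tr}Y(t)$ and $\operatorname{tr}Y(t)^p$ are convex.

By the chain rule and (6),

$$\nabla^2f[u,u]=\mathcal Q(u)+\operatorname{tr}\big((X+\Phi(Z))E^2\big)-\tau\operatorname{tr}\big((I-H)D^2\big).\tag{9}$$

The middle term lies between $\|E\|_W^2$ and $6\|E\|_W^2$, and the last has absolute value at most $p^{-2}$. This proves the upper bound.

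For the lower bound, note that $\operatorname{tr}(Y'Z')\ge0$ by convexity of $\psi$. Therefore

$$\tfrac\tau2\|D\|_F^2\le\tau\operatorname{tr}(HD^2)\le\mathcal Q(0,D)\le2\mathcal Q(u)+2\mathcal Q(E,0)\le2\mathcal Q(u)+O(p)\|E\|_W^2 .$$

Thus $\mathcal Q(u)+\|E\|_W^2=\Omega(1/p)$, and (9) gives the claim.

(c) Along the curve, the only nonzero component of $\mathcal F-\nabla f$ is

$$\tau e^{-tE/2}\Big(\sum_kB_k(t)Z(t)B_k(t)\Big)e^{-tE/2}.$$

Its derivative is

$$-\operatorname{sym}(E\Phi(Z))+2\operatorname{sym}\Big(\tau\sum_kB_k'ZB_k\Big)+\Phi(Z').$$

By (5) it suffices to bound Frobenius norms. Put

$$\sigma=\|\Phi(Z)\|^{1/2}=\|\mathbf B(I\otimes Z^{1/2})\|=O(p^{-3}).$$

The first term is at most $\sigma^2$. The $B_k'$ are symmetric, so the second is at most $2\sigma\|W^{1/2}\mathbf B'\|_F=O(\sigma)$.

For the third term, work in the eigenbasis of $Y$. Write $Z'=Z^{1/2}M+MZ^{1/2}$, where

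$$M_{jk}=\frac{Z'_{jk}}{\lambda_j^{(p-1)/2}+\lambda_k^{(p-1)/2}},\qquad 0/0:=0 .$$

Then

$$|M_{jk}|\le p\max(\lambda_j,\lambda_k)^{(p-3)/2}|Y'_{jk}|\le p\sqrt{w_j+w_k}\,|Y'_{jk}|,$$

so $\|M\|_F=O(p)$. Finally,

$$\|\Phi(Z')\|_F\le2\sigma\|(I\otimes M)\mathbf B^\top\|_F=2\sigma\sqrt{\operatorname{tr}(MYM)}=O(p^{-2}).\qquad∎$$

**Lemma 4.** *Let $z$ be normalized with $\theta(z)\le p^{-3}$. Let $u=(E,D)$ satisfy $\|u\|_z\le p^{-4}$ and $\|D\|\le p^{-3}$. Then all points of the segment from $z$ to $z+u$ are balanced, and their local norms are within a factor $2$ of $\|\cdot\|_z$. Along the segment, each of $S,W,X$ moves by $O(p\|u\|_z)$ in $\operatorname{dist}$, and $H$ changes by a factor $1\pm O(p\|u\|_z)$.*

*Proof.* Consider the largest initial piece of the segment on which the first two conclusions hold. On it, Lemma 3 bounds the derivatives of $W$ and $X$ by $O(p\|u\|_z)$ in the current norm $\|\cdot\|_*$. By (5) and $X\succeq W$, this gives the bounds on $\operatorname{dist}$ for $W$ and $X$. The bound for $S$ follows from $\|E\|_F\le\|u\|_z$, and the bound for $H$ follows from monotonicity of $\mathcal H$.

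On this piece, the imbalance is therefore $O(p^{-3})$ and the local norms change by a factor $1\pm O(p^{-3})$. By continuity, the piece is the whole segment. ∎

## 5 An Inexact-Feasible IPM for SDO

An iterate is a pair $(y,G)$, and $S$ always denotes the slack of $y$. Errors in the direction therefore never violate the dual equality constraints. For a target vector $c\in\mathbb R^m$, we measure proximity by

$$\delta(y,G;c)^2=\|\mathcal A(X)-c\|_{G^{-1}}^2+\tau\|G^{-1/2}HG^{-1/2}-I\|_F^2,$$

where $\|x\|_G^2=x^\top Gx$ for vectors. The iterate is *centered for $c$* if $\theta\le p^{-3}$ and $\delta\le p^{-5}$.

A pair $(\widehat h,\widehat H)$, with $\widehat H$ symmetric, is an *admissible direction* if each of

$$\|\widehat h-G^{-1}(c-\mathcal A(X))\|_G,\qquad\sqrt\tau\,\|G^{-1/2}(\widehat H-H)G^{-1/2}\|_F,\qquad\|G^{-1/2}(\widehat H-H)G^{-1/2}\|$$

is at most $p^{-8}$. The corresponding step is

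$$y^+=y+p^{-2}\widehat h,\qquad G^+=G+p^{-2}(\widehat H-G).\tag{10}$$

### 5.1 Polynomial Convergence

**Proposition 1.** *Let $(y,G)$ be centered for $c$, and take the step (10) with an admissible direction. Then $(y^+,G^+)$ is centered for every $c^+$ with $\|c^+-c\|_{(G^+)^{-1}}\le p^{-9}$. This includes $c^+=(1+a)c$ whenever $|a|\le p^{-10}/\sqrt n$.*

*Each of $S,W,X$ moves by $O(p^{-6})$ in $\operatorname{dist}$. Moreover,*

$$G^+=(1\pm2p^{-5})G\qquad\text{and}\qquad\operatorname{dist}(G,G^+)\le d^{1/4}.$$

*Proof.* Normalize at the current point, and identify a step $(h,D)$ with the Euclidean vector $(h,\sqrt\tau D)$. This step displaces $z$ by $u=(-\sum_kh_kB_k,D)$. By (7), $\|u\|_z$ is within a factor $2$ of the Euclidean length.

Pull $\mathcal F$ back to these coordinates and subtract $(c,0)$. At the current point the result is

$$g=\big(\mathcal A(X)-c,\ \sqrt\tau(I-H)\big),\qquad\|g\|=\delta\le p^{-5}.$$

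The step (10) equals $-p^{-2}(g+r)$ with $\|r\|\le2p^{-8}$. Its length is at most $2p^{-7}$, and $\|D\|\le2p^{-5}$. Thus Lemma 4 applies and gives the bounds on $S,W,X$. Also,

$$\operatorname{dist}(G,G^+)\le2\|D\|_F\le4p^{-7}/\sqrt\tau\le d^{1/4}.$$

Averaging the Jacobian over the step gives

$$g^+=g-p^{-2}(J+J')(g+r).$$

By Lemma 3, $J$ is symmetric with spectrum in $[\Omega(1/p),O(p)]$, and $\|J'\|=O(p^{-2})$. Hence

$$\|g^+\|\le(1-\Omega(p^{-3}))\,p^{-5}+O(p^{-9}).$$

Measuring with $G^+$ instead of $G$ costs a factor $1+O(p^{-5})$. So $\delta(y^+,G^+;c)\le p^{-5}-p^{-9}$.

For the imbalance, write

$$H^+-G^+=(1-p^{-2})(H-I)-p^{-2}(\widehat H-H)+(H^+-H).$$

By Lemma 4 this has norm at most $p^{-3}-p^{-5}+O(p^{-6})$. The new imbalance is therefore at most $p^{-3}$.

Finally, Lemma 1(c) at the new point gives $\|c\|_{(G^+)^{-1}}=O(\sqrt n)$, which covers the scaled targets. ∎

**Proposition 2.** *Given any $S\succ0$, a matrix $G$ with $\|G^{-1/2}HG^{-1/2}-I\|_F\le p^{-5}$ can be computed in $\widetilde O(d^\omega)$ operations.*

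*Proof.* Start from $G_0=\mathcal H(S^{-1},S^{-1})$ and repeat $G\leftarrow G+(H-G)/p$. Each repetition evaluates (3) and (4) exactly in $\widetilde O(d^\omega)$ operations.

Since $H\succeq G_0$, every iterate satisfies $G\succeq G_0$, and hence $\operatorname{tr}(S^{-1}N)\le\tau m\le d$. Thus $H$ and $G$ stay between $G_0$ and $d^pG_0$.

Normalize at the current iterate. Let $h_i\in[d^{-p},d^p]$ be the eigenvalues of $H$, and put $\chi(h)=h-1-\log h$. For $Q\succ0$ define

$$\phi(Q):=f(I,Q^{-1})-f(I,I)=-\tau\log\det Q+\psi\big(\mathbf B(Q\otimes I)\mathbf B^\top\big)-\psi(Y).$$

Convexity of $\psi$ gives

$$\phi(Q)\ge\tau\big[\operatorname{tr}(H(Q-I))-\log\det Q\big]\ge-\tau\sum_i\chi(h_i).$$

So the gap $f-\inf_Gf$ is at most $\tau\sum_i\chi(h_i)$.

In the other direction, apply $Q-I\preceq(Q^p-I)/p$ to the linear part of $\psi$. For the other part, apply the Lieb–Thirring inequality to $\mathbf B^\top\mathbf B$ and $Q\otimes I$. This gives

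$$\phi(Q)\le-\tau\log\det Q+\tfrac\tau p\operatorname{tr}\big(H(Q^p-I)\big).$$

For our update $Q^{-1}=I+(H-I)/p$, Bernoulli's inequality gives $HQ^p\preceq I$. Hence $f$ decreases by at least $\tau\sum_i\chi(1+(h_i-1)/p)$.

For $h\ge d^{-p}$ and $x=|h-1|$,

$$\chi\big(1+(h-1)/p\big)=\Omega(p^{-2})\min(x,x^2),\qquad\chi(h)=O(p^2)\min(x,x^2).$$

The decrease is therefore $\Omega(p^{-4})\,\tau\sum_i\chi(h_i)$. It follows that the gap contracts by a factor $1-\Omega(p^{-4})$, and that $\tau\sum_i\chi(h_i)$ is at most $O(p^4)$ times the gap. The initial gap is at most $d^{p+1}$, so $O(p^6)$ repetitions suffice. ∎

### 5.2 Maintaining approximate factorizations

Call a matrix *accessible* if, for every $a\in[\frac12,1]$, it can be multiplied by $d^a$ vectors in $\widetilde O(d^{\omega(a)})$ operations. Its entries need not be known. Put $\varepsilon_0=p^{-11}d^{-1/4}$.

**Lemma 5.** *Let $P_0,P_1,\dots$ be accessible positive definite matrices of a common order at most $d$, revealed one at a time and possibly chosen adaptively. Let $\varepsilon\in[\varepsilon_0,p^{-2}]$, and assume*

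$$P_t=(1\pm p^{-2})P_{t-1},\qquad\operatorname{dist}(P_{t-1},P_t)\le\varepsilon/\varepsilon_0 .$$

*Then one can maintain explicit matrices $F_t$ and $F_t^{-1}$ with $\|F_t^\top P_tF_t-I\|\le\varepsilon$. When the order is $n$, one can also maintain $V^\top(F_tF_t^\top)^{\pm1}V$. Each update fails with probability at most $e^{-p}$, and $T$ updates cost*

$$\widetilde O\big(d^\omega+T(d^{\omega-1/4}+d^{\omega(1/2)})\big).$$

*Proof.* Put $\gamma=\varepsilon/p^2$ and $r_j=4\cdot64^j\lceil p^{26}\sqrt d\rceil$. Let $j_*$ be the least $j\ge0$ with $r_j\ge d$. The *level* of $t$ is the largest $j\le j_*$ such that $8^j$ divides $t$.

*The update.* At level $j_*$, form $P_t$ and factor it exactly. At level $j<j_*$, let $\Delta=F_{t-1}^\top P_tF_{t-1}-I$, obtain $\Pi$ from Fact 2 with rank $r_j$, and set

$$F_t=F_{t-1}\big(I+\Pi\,\varphi(\Delta)\big).$$

Here $\varphi$ is the Taylor polynomial of degree $p$ of $(1+x)^{-1/2}-1$. If $r_j$ is at least the order of $P_t$, take $\Pi=I$.

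*Accuracy.* Let $e_t$ be the largest value of $|\log\sigma|$ over the singular values $\sigma$ of $P_t^{1/2}F_t$. We show inductively that $e_t\le\varepsilon/4$. At level $j_*$ we have $e_t=0$. At level $j<j_*$, put $t'=t-8^j$ and $M=P_t^{1/2}F_{t-1}$. The induction hypothesis gives $\|\Delta\|=O(p^{-2})$.

By the triangle inequality for $\operatorname{dist}$, at most $r_j/4$ singular values of $P_t^{1/2}P_{t'}^{-1/2}$ lie outside $[e^{-\gamma},e^\gamma]$. Also,

$$\operatorname{rank}(F_{t-1}-F_{t'})\le\sum_{i<j}8^{j-i}r_i\le r_j/7.$$

Thus $M$ differs by rank at most $r_j/2$ from a matrix all of whose singular values satisfy $|\log\sigma|\le e_{t'}+\gamma$. By interlacing, all but $r_j$ singular values of $M$ satisfy that bound. So

$$\sigma_{r_j+1}(\Delta)\le(2+O(p^{-2}))(e_{t'}+\gamma).$$

Up to a truncation error below $\gamma/2$,

$$P_t^{1/2}F_t=M(I+\Delta)^{-1/2}-M(I-\Pi)\varphi(\Delta).$$

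The first term is an orthogonal matrix. In the second, $\varphi(\Delta)$ is $\Delta$ times a matrix of norm at most $\frac12+O(p^{-2})$. Fact 2 now gives

$$e_t\le(1+O(p^{-2}))(e_{t'}+\gamma)+\gamma .$$

Passing from $t$ to $t'$ lowers one octal digit, so the recursion reaches level $j_*$ within $7j_*\le p$ steps. Hence $e_t=O(p\gamma)\le\varepsilon/4$. Each update uses fresh randomness, so adaptivity causes no difficulty.

*Cost.* Write $d^a=\min(r_j,d)$. At level $j$, every maintained matrix changes by rank $O(d^a)$. Block products and the Woodbury identity compute these changes in $\widetilde O(d^{\omega(a)})$ operations. Among $t=1,\dots,T$, level $j$ occurs at most $T8^{-j}=\widetilde O(Td^{1/4-a/2})$ times. The function $\omega(a)+\frac14-\frac a2$ is convex, so its maximum on $[\frac12,1]$ is $\max\{\omega(1/2),\omega-\frac14\}$. ∎

We call the procedure of Lemma 5 a *tracker*.

### 5.3 Implementing the search direction

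**Algorithm 1 (Inexact direction).** The input is $(y,G)$ and $c$. Let $s=\lceil p^{24}\sqrt d\rceil$.

1. Update a tracker for $S$ with accuracy $\varepsilon_0$, and one for $G$ with accuracy $p^{-2}$. Put $\widetilde P=F_SF_S^\top$.
2. Draw independent centered Gaussian vectors $\xi_1,\dots,\xi_s$ with covariance $G^{-1}$, and put
$$\widehat N=\tau\,\mathcal N\Big(\frac1s\sum_a\xi_a\xi_a^\top,\ \widetilde P\Big).$$
Define $\widehat W$ and $\widehat X$ by (4), with $\widehat N$ in place of $N$. Do not form them.
3. Update trackers for $\widehat W$ and $\widehat X$ with accuracy $\varepsilon_0$. Put $\widetilde W=(F_WF_W^\top)^{-1}$ and $\widetilde X=(F_XF_X^\top)^{-1}$.
4. Draw independent standard Gaussian vectors $g_1,\dots,g_s$, and compute
$$\widehat x=\mathcal A(\widetilde X)+\frac1s\sum_a\mathcal A\big((\widehat X-\widetilde X)F_Xg_ag_a^\top F_X^{-1}\big).$$
5. Return $\widehat h=G^{-1}(c-\widehat x)$ and $\widehat H=\mathcal H(\widetilde W,\widetilde P)$.

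**Proposition 3.** *Starting from a centered iterate, perform $T$ steps (10) with Algorithm 1, moving the target as Proposition 1 permits. Except with probability $O(Te^{-p})$, all directions are admissible. The total cost is $\widetilde O\big(d^\omega+T(d^{\omega-1/4}+d^{\omega(1/2)})\big)$.*

*Proof.* Assume that all earlier steps succeeded. By Proposition 1, the iterate is centered, and the sequences $S$ and $G$ satisfy the hypotheses of Lemma 5.

*Inverses.* Multiply $F_S$ by a Taylor polynomial of degree $O(p)$ for $(F_S^\top SF_S)^{-1/2}$. The result is an accessible factor of $\bar S^{-1}$ for some $\bar S=(1\pm e^{-p})S$. Do the same for $G$. The algorithm uses these factors for all products with inverses and for sampling, so it really works at $(\bar S,\bar G)$.

By Lemma 4 this point is balanced, and its $W,X,H$ differ from those at $(S,G)$ by relative amounts $d^{O(1)}pe^{-p}$. All norms used here are within factors $(pd)^{O(1)}$ of one another, so these differences contribute less than $p^{-10}$ to every error below. We therefore drop the bars and normalize.

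*Error in $\widehat N$.* We have $\|\widetilde P-I\|=O(\varepsilon_0)$ and $\mathbb E\widehat N=\Phi(\widetilde P)$. The bias satisfies

$$\|\Phi(\widetilde P-I)\|_W\le\|W^{1/2}\mathbf B\|_F\,\|\widetilde P-I\|\,\|\mathbf B\|=O(\varepsilon_0\sqrt{\tau m})=O(p^{-11}).$$

Apply Fact 1 with $T_{kl}=\tau W^{1/2}B_k\widetilde PB_l$. By Lemma 1,

$$\sum_{k,l}\|T_{kl}\|_F^2=\operatorname{tr}\big(\Phi(W)\widetilde PY\widetilde P\big)=O(\tau m).$$

Hence $\|\widehat N-Y\|_W=O(p^{-11})$. Since $\widehat N\succeq0$, Lemma 2 gives

$$\|\widehat W-W\|_*+\|\widehat X-X\|_*=O(p^{-10}).\tag{11}$$

By (5), (11) and Proposition 1, consecutive values of $\widehat W$ are at distance $O(p^{-6})$, and so are consecutive values of $\widehat X$. Thus Lemma 5 applies in Step 3.

*Error in $\widehat H$.* Monotonicity of $\mathcal H$ and (11) give $\|\widehat H-H\|=O(p^{-10})$. Monotonicity also gives $\|\widehat H-\mathcal H(\widehat W,I)\|=O(\varepsilon_0)$. By Lemma 1(c),

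$$\sqrt\tau\,\|\widehat H-H\|_F\le O(\varepsilon_0\sqrt{\tau m})+2\|\widehat W-W\|_*=O(p^{-10}).$$

*Error in $\widehat x$.* Condition on Steps 1–3. Then $\widehat x$ has mean $\mathcal A(\widehat X)$, which is within $O(p^{-10})$ of $\mathcal A(X)$ by (11) and Lemma 1(c).

Coordinate $k$ of one sample is $g^\top M_kg$, where

$$M_k=F_X^{-1}B_kF_X^{-\top}\big(F_X^\top\widehat XF_X-I\big).$$

Since $\widetilde X\preceq6W$, Lemma 1(b) gives

$$\sum_k\|M_k\|_F^2\le\varepsilon_0^2\sum_k\operatorname{tr}(B_k\widetilde XB_k\widetilde X)=O(\varepsilon_0^2m).$$

By Fact 1, the sampling error is $O(p\,\varepsilon_0\sqrt{m/s})=O(p^{-10})$. The direction is therefore admissible.

*Cost.* The matrix $G$ is explicit, and $S=C-V\operatorname{Diag}(\Gamma y)V^\top$ is accessible. The trackers supply $V^\top\widetilde PV$, $V^\top\widetilde WV$ and $V^\top\widetilde XV$.

Forming $\sum_a\xi_a\xi_a^\top$ is one rectangular product. By (3), a further $O(d^2)$ operations produce $\widehat H$, $\mathcal A(\widetilde X)$ and the middle factor of $\widehat N$. Thus $\widehat N$, $\widehat W$ and $\widehat X$ are accessible.

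The sum in Step 4 has the form $\mathcal A(U_1U_2^\top)$ with $U_1,U_2\in\mathbb R^{n\times s}$, and it is obtained from $V^\top U_1$ and $V^\top U_2$. Outside the trackers, a step therefore costs $\widetilde O(d^{\omega(1/2)})$. ∎

## 6 Complexity

### 6.1 Running time of the IF-IPM

To make the dual feasible set bounded, we add the inequality $1+b^\top(y-y_0)\ge0$ as a $1\times1$ block. The enlarged data are $A^{(i)}\oplus(-b_i)$ and $C\oplus(1-b^\top y_0)$, and the initial slack is $S_0\oplus1$. This at most doubles $n$ and $d$. The following algorithm and its parameters refer to the enlarged problem.

**Algorithm 2 (IF-IPM).** Let $\eta_0=(p^{10}n^2\Lambda^2)^{-1}$. Every step is (10), with the direction from Algorithm 1.

1. At $y_0$, compute $G$ by Proposition 2, and set $c=c_0:=\mathcal A(X)$.
2. Take steps, multiplying $c$ by $1-p^{-10}/\sqrt n$ after each, until $c=\eta c_0$ with $\eta\le\eta_0$.
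3. Take one step and replace $c$ by $\eta b$.
4. Take steps, multiplying $c$ by $1+p^{-10}/\sqrt n$ after each, until $c=\eta b$ with $\eta\ge12/\epsilon$.
5. Evaluate (4) exactly, solve $Hh=\eta b-\mathcal A(X)$, and put
$$X^+=X+\operatorname{sym}\Big(W\Big(\sum_ih_iA^{(i)}\Big)S^{-1}\Big).$$
6. Let $x$ be the last diagonal entry of $X^+$, and let $X_1$ be the complementary principal block. Return $X_1/(\eta+x)$, $y$, and the original slack of $y$.

*Proof of Theorem 1.* The initial iterate is centered by Proposition 2. Proposition 1 permits the changes of target in Steps 2 and 4. It remains to check Step 3, the output, and the cost.

*The switch of targets.* For an enlarged slack $S$, the quantity $(X_0\oplus1)\bullet S$ does not depend on $y$, and it is at most $n\Lambda$. Since $X_0\succeq S_0^{-1}/\Lambda$, every feasible slack satisfies

$$(S_0\oplus1)^{-1}\bullet S\le n\Lambda^2 .$$

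At a balanced point, Lemma 1(c) and (5) give $\|\mathcal A(P)\|_{G^{-1}}\le2P\bullet S$ for every $P\succeq0$. The initial matrix $X$ is at most $3n(S_0\oplus1)^{-1}$ by Lemma 1(a), and $b=-\mathcal A(0\oplus1)$. Therefore

$$\eta_0\|c_0-b\|_{G^{-1}}=O(p^{-10}),$$

and Proposition 1 permits Step 3.

*The output.* By construction $\mathcal A(X^+)=\eta b$. In normalized coordinates the correction is $\operatorname{sym}(WE)$, where $E=\sum_kh_kB_k$ and $\|E\|_W\le2p^{-5}$. By (5) and $W\preceq X$, we get $X^+=(1\pm2p^{-5})X\succ0$. Hence $X^+\bullet S\le6n$.

For the original constraints, $A^{(i)}\bullet X_1=(\eta+x)b_i$. The returned solution is thus strictly feasible, and its duality gap is at most $6n/\eta\le n\epsilon/2$. The original order is at least $n/2$, so the solution is $\epsilon$-optimal.

*The cost.* The number of steps is $T=p^{O(1)}\sqrt nL$. The failure probability $O(Te^{-p})$ is therefore at most $d^{-10}$. Steps 1 and 5 cost $\widetilde O(d^\omega)$, and Proposition 3 bounds the rest. ∎

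**Corollary 1.** *Each of the following can be solved, with exactly feasible primal and dual solutions, in*

$$\widetilde O\big((n^{\omega+1/4}+n^{\omega(1/2)+1/2})\log(n/\epsilon)\big)$$

*operations:*

*(a) the QUBO relaxation with any cost matrix $C$, to additive error $\epsilon\|C\|_F$;*

*(b) the Lovász theta problem of a graph with $n$ vertices and $O(n)$ edges, to additive error $\epsilon$.*

*Proof.* For (a), scale so that $\|C\|_F=1$, and take $X_0=I$, $S_0=C+2I$ and $\Lambda=3$. For (b), the trace constraint has $n$ rank-one terms and each edge constraint has two. Take $X_0=I/n$, $S_0=2nI-ee^\top$ and $\Lambda=2$. In both cases apply Theorem 1 with tolerance $\epsilon/n$. ∎

### 6.2 Comparison with existing algorithms for SDO

Table 1 compares high-precision methods that apply to all problems with $m,d=\Theta(n)$. The first three rows concern general problems and do not exploit the low ranks.

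| References | Method | Operations per digit | With $\omega<2.372$ | With $\omega\le9/4$ |
|---|---|---|---|---|
| [1] | classical IF-IPM | $n^{4.5}\kappa$ | | |
| [7] | IPM, dense constraints | $n^{3.5}$ | | |
| [10] | IPM, dense constraints | $n^{3.25}$ | | |
| [5, 6], with fast matrix multiplication | IPM using (3) | $n^{\omega+1/2}$ | $n^{2.872}$ | $n^{2.75}$ |
| Theorem 1 | IF-IPM | $n^{\omega+1/4}+n^{\omega(1/2)+1/2}$ | $n^{2.622}$ | $n^{2.543}$ |

*Table 1: Running times up to $n^{o(1)}$ and logarithmic factors.*

By convexity, $\omega(1/2)\le1+\omega/2$, so the improvement is polynomial for every $\omega>2$.

Theorem 1 also helps when $d$ is larger than $n$. For sum-of-squares problems, where $n\le d\le n^2$, the bound of [9] is about $nd^{1.87}$. With the same value of $\omega$, ours is about $\sqrt n\,d^{2.12}$, a saving of $(n^2/d)^{1/4}$.

## 7 Conclusion

For SDO problems with constraints of small total rank, estimated search directions give a worst-case polynomial speedup with no dependence on $\kappa$ and logarithmic dependence on the precision. This is the kind of guarantee sought in [1], obtained here without a quantum computer. It also lowers the classical benchmark that a quantum IPM has to beat on these problems.

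Our bounds count exact arithmetic operations. We have not analyzed bit complexity, and the hidden logarithmic factors are large. If $\omega\le9/4$ and $\omega(1/2)=2$, the running time for $d=O(n)$ is $n^{5/2+o(1)}$ per digit, which is the cost of reading $C$ once per iteration. Going below that would require either fewer iterations or iterations of subquadratic cost.
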